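\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\G}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\size}{\operatorname{size}}

\title{Polynomial-time sampling of a fractional empirical-prior posterior\\ with unknown error variance from $O(k\log p)$ Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the computation of the empirical-prior posterior for sparse linear regression with unknown error variance. Suppose that the design has independent standard normal entries and that $(\log p)^4\le n\le p$. Suppose also that the likelihood is raised to a small fixed power, and that the prior penalizes each variable by a large fixed power of $p$ and caps the model size between $k$ and $n/2$. We show that the posterior can be sampled in polynomial time, with vanishing total variation error, as soon as $n\ge Ck\log p$. The $k$-sparse signal and the error vector are arbitrary, provided that they are independent of the design. There is no beta-min condition, and the signal need not be drawn from the prior. The proof depends on the variance being unknown. Near the top of the joint posterior of the model and the variance, only $O(n/\log^2p)$ signal variables can be close to the selection threshold, and they interact weakly.
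\end{abstract}

\section{Introduction}

Martin, Mess and Walker \cite{MMW} proposed data-dependent priors for sparse linear regression, to be used with a fractional likelihood. Fang and Ghosh \cite{FG} carried the theory over to an unknown error variance, and gave contraction rates for $k$-sparse signals when $k\log p=o(n)$. Much of the appeal of these priors is computational, since the posterior weight of each model has a closed form. There are exponentially many models, however, and neither paper shows that the posterior can be computed.

Guarantees for related posteriors are of two kinds. Yang, Wainwright and Jordan \cite{YWJ} proved rapid mixing, under conditions on the design, when the signal either satisfies a beta-min condition or is very weak. The posterior then sits on a single model. They left the intermediate signals open and suspected slow mixing there. Results of the second kind allow real model uncertainty, but take the variance as known and draw the signal from a spike-and-slab prior. Up to logarithmic factors, the required sample size was $k^3$ in \cite{KSTZ1} and $k^{3/2}$ in \cite{KSTZ2}, and Lee, Xu and Chi \cite{LXC} brought it down to $k$. A signal drawn from a continuous slab has its coefficients spread out. A fixed signal may have all of them at the selection threshold.

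We show that the posterior studied in \cite{FG} can be sampled in polynomial time for every fixed $k$-sparse signal, once $n\ge Ck\log p$. For $k\le p^{1-\epsilon}$ this is also the order of sample size at which estimation of the signal becomes possible \cite{Ver}. The design is standard Gaussian with $(\log p)^4\le n\le p$. The likelihood power $\alpha$ must be below a universal constant, the exponent in the prior must be at least $40$, and the model size is capped between $k$ and $n/2$. The errors need only be independent of the design. To our knowledge, no earlier sampling guarantee for a variable selection posterior covers all signals at this sample size. The results quoted above concern other priors and the ordinary likelihood, so they are not special cases of ours.

The main new point is that the unknown variance helps. If many variables were near the threshold, including them together would lower the fitted variance and raise the posterior density. So few variables are undecided at any value of the variance that matters. A resampling argument shows that these few interact no more strongly than a set of the same size chosen in advance. The Gibbs sampler then mixes rapidly at those values of the variance, and we never need it to mix at the others.

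Several ingredients have precedents. Bounding the number of nearly free spins through the stability of a ground state goes back to \cite{ES,PP}. Koehler, Lee and Risteski \cite{KLR} combine a grid over an auxiliary variable with annealing, in a setting where every grid value gives a rapidly mixing chain. We bound the spectral gap by the Bochner method \cite{BCDP}, through a signed two-spin estimate of the kind used by Wang \cite{Wang}. Excluding intermediate values of the gap and then using continuity is in the spirit of \cite{ABXY,AJKPV}. Strong external fields are exploited for Ising models in \cite{BER,PS}.

Section 2 describes the posterior and records two tail bounds. Section 3 gives the algorithm and the main theorem. Section 4 states the two structural results behind it. The proofs are in Section 5, and Section 6 discusses what remains open.

\section{The Model}

The working model is $y=X\beta+\sigma z$, where $X$ is $n\times p$, $z\sim N_n(0,I)$ and $\sigma$ is unknown. For $S\subseteq\{1,\dots,p\}$, let $\hat\beta_S$ and $\hat y_S$ be the least squares estimate and fit based on the columns $X_S$.

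\subsection{The prior}
We use the prior of \cite{MMW,FG}, with $R$ as a cap on the model size.
\begin{itemize}
\item[(i)] Given $S$ and $\sigma^2$, $\beta_S\sim N(\hat\beta_S,\sigma^2\gamma^{-1}(X_S^TX_S)^{-1})$ and $\beta_{S^c}=0$.
\item[(ii)] $\sigma^2\sim IG(a_0,b_0)$.
\item[(iii)] $\pi(S)\propto\binom p{|S|}^{-1}(c_0p^a)^{-|S|}$ for $|S|\le R$.
\end{itemize}
The likelihood is raised to the power $\alpha\in(0,1)$. The positive hyperparameters $\alpha,\gamma,a,c_0,a_0,b_0$ are fixed.

\subsection{The posterior distribution}
Put $N=\alpha n+2a_0$, $b=2b_0/\alpha$ and $\lambda_0=\log(c_0p^a)+\frac12\log(1+\alpha/\gamma)$. Define
\[
\rho(S)=b+\|y-\hat y_S\|^2,\qquad w_\lambda(S)=e^{-\lambda|S|}\rho(S)^{-N/2}.
\]
The posterior $\Pi^n$ is given by
\begin{equation}\label{post}
\pi^n(S)\propto\binom p{|S|}^{-1}w_{\lambda_0}(S)\qquad(|S|\le R),
\end{equation}
together with $\sigma^2\mid S\sim IG(N/2,\alpha\rho(S)/2)$ and $\beta_S\mid S,\sigma^2\sim N(\hat\beta_S,\frac{\sigma^2}{\alpha+\gamma}(X_S^TX_S)^{-1})$. Only the draw of $S$ is difficult.

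With $\chi(u)=e^{-u}(1+e^{-u})^{-p-2}$ and
\[
\varphi(S,t)=-\lambda|S|-t\rho(S)+\tfrac N2\log t,
\]
the beta and gamma integrals give
\begin{equation}\label{mix}
\binom ps^{-1}=(p+1)\int_{\mathbb R}e^{-us}\chi(u)\,du,\qquad
\Gamma(N/2)\,w_\lambda(S)=\int_0^\infty e^{\varphi(S,t)}\,\frac{dt}t .
\end{equation}
Thus \eqref{post} is a mixture, over $\lambda=\lambda_0+u$ and $t=\alpha/(2\sigma^2)$, of known-variance posteriors. For each $S$,
\begin{equation}\label{profile}
\max_{t'}\varphi(S,t')-\varphi(S,t)=\tfrac N2\,\psi\big(2t\rho(S)/N\big),\qquad\psi(x)=x-1-\log x .
\end{equation}

\subsection{Tail bounds}
\begin{lemma}\label{sv}
Let $Z$ be a $d\times r$ matrix of independent $N(0,1)$ variables, with $r\le d$. With probability at least $1-2e^{-x^2/2}$, all singular values of $Z$ are within $\sqrt r+x$ of $\sqrt d$.
\end{lemma}
\noindent Proof: See Theorem II.13 of \cite{DS}.

\begin{lemma}\label{beta}
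If $U\sim\mathrm{Beta}(1/2,d/2)$ and $d$ is large, then $\EE(1-U)^{-d/8}\le2$. Hence $\PP(U\ge x)\le2e^{-dx/8}$.
\end{lemma}
\noindent Proof: The expectation is $\Gamma(\frac{3d}8)\Gamma(\frac{d+1}2)/\{\Gamma(\frac d2)\Gamma(\frac{3d}8+\frac12)\}$, which tends to $\sqrt{4/3}$.

\subsection{Notations}
The data are $y=X\beta^\star+e$. The support of $\beta^\star$ is $K$, and $k=|K|$. The letters $C,c$ denote positive universal constants, which in particular do not depend on $\alpha$. All statements hold for $p$ larger than a number depending only on the hyperparameters. We write $\|\cdot\|$ for the Euclidean or operator norm, $\sd$ for symmetric difference, and $\omega(B)=\sum_{j\in B}\omega_j$ for a vector $\omega$. To flip a variable is to add it if it is absent and to delete it if it is present. For a given $\lambda$ we set
\[
m=\frac{\alpha n}{\lambda^2},\qquad\bar m=\frac m{\sqrt\alpha},\qquad\delta=\sqrt{\alpha/\lambda}.
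\]

\section{Polynomial-time sampling}

\noindent\textbf{Regularity conditions:}\\
(A1) The entries of $X$ are independent $N(0,1)$. The vectors $\beta^\star$ and $e$ are nonrandom.\\
(A2) $(\log p)^4\le n\le p$ and $k\le R\le n/2$.\\
(A3) $\alpha\le\alpha_0$, $a\ge40$ and $n\ge2A(a/\alpha)\,k\log p$.

\medskip\noindent
Here $\alpha_0>0$ and $A\ge100$ are universal constants fixed in the proofs. Random signals and errors that are independent of $X$ are covered by conditioning.

The algorithm uses only $X$, $y$, $R$ and the hyperparameters. It runs Steps 1--3 for each $\lambda=\lambda_0+u$ with $u\in p^{-2}\mathbb Z$ and $|u|\le2\log p$. Ties are broken in favor of the smallest index.

\begin{enumerate}
\item Starting from the empty model, add variables that increase $w_\lambda$ until there are none. Call the result $\hat S$ and put $\hat t=N/(2\rho(\hat S))$. Let $\mathcal T$ be the set of points $e^{i/p}$, $i\in\mathbb Z$, that lie in $[\hat t/2,2\hat t\,]$.

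\item For each $t\in\mathcal T$, start from $\hat S$ and make flips that increase $\varphi(\cdot,t)$ by more than $1$ until there are none. Call the result $S_t$. Keep $t$ if
\[
\varphi(S_t,t)\ge\max_{t'\in\mathcal T}\varphi(S_{t'},t')-\bar m .
\]

\item For a kept $t$, a \emph{run at level $\kappa$} is $p^3$ steps of the random-scan Gibbs sampler for the weights $\exp\{\varphi(S,t)-\kappa|S\sd S_t|\}$, started at $S_t$. For $i=0,\dots,p^2-1$, let $\hat r_i$ be the average of $\exp(-\lambda|S\sd S_t|/p^2)$ over the endpoints of $p^4$ independent runs at level $i\lambda/p^2$. Put $\hat Z_{\lambda,t}=e^{\varphi(S_t,t)}/\prod_i\hat r_i$.

\item Choose a kept pair $(\lambda,t)$ with probability proportional to $\chi(u)\hat Z_{\lambda,t}$. Take $S$ to be the endpoint of a new run at level $0$. Draw $\sigma^2$ and $\beta$ from their posterior given $S$.
\end{enumerate}
The algorithm stops with an arbitrary output if it has used $p^{13}$ least squares fits. We count running time in exact real arithmetic.

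\begin{theorem}\label{main}
Assume (A1)--(A3), and let $\hat\Pi$ be the law of the output given the data. Then
\[
\EE\,d_{TV}(\hat\Pi,\Pi^n)\le p^{-1/3},
\]
uniformly in $\beta^\star$ and $e$. Moreover, with probability at least $1-p^{-1}$, the quantity $\frac{p+1}{p^3\Gamma(N/2)}\sum\chi(u)\hat Z_{\lambda,t}$ estimates the normalizing constant of \eqref{post} with relative error at most $p^{-1/3}$.
\end{theorem}

\begin{remark}
Nothing is assumed about the sizes of the nonzero coefficients, the signal-to-noise ratio or the law of the errors. The results of \cite{FG} are stated for every fixed $\alpha\in(0,1)$, so they include the powers allowed by (A3). Repeating the algorithm gives posterior inclusion probabilities and the posterior probability of any given credible set.
\end{remark}

\section{The posterior near its maximum}

Fix $\lambda$ with $|\lambda-\lambda_0|\le2\log p$. In this section all models are subsets of $K$. We show in Section 5 that the other variables are negligible, both for the posterior and for the algorithm. Define
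\[
\Delta(S,t)=\max_{S'\subseteq K,\;t'>0}\varphi(S',t')-\varphi(S,t),\qquad
\ell_j(S,t)=\varphi(S\cup\{j\},t)-\varphi(S\setminus\{j\},t),
\]
and $\omega_j^S=1+|\ell_j(S,t)|$. So $\Delta$ is the deficit from the joint maximum, and $\ell_j$ is the conditional log odds of including $j$. Write $G=X_K^TX_K/n=I+E$. For $B\subseteq K$ put
\[
\delta_B=\|E_{BB}\|,\qquad\size(B)=|B|^2/m+n\delta_B^2 .
\]
Let $\bar\sigma^2=(b+\|e\|^2)/n$ and $\mathcal I=[\alpha/(8\bar\sigma^2),\,2\alpha/\bar\sigma^2]$. A \emph{grid point} is a number $e^{i/p}$ with $i\in\mathbb Z$.

\begin{theorem}\label{structure}
Assume (A1)--(A3). With probability at least $1-p^{-5}$, for every grid point $t\in\mathcal I$ and all $S,B\subseteq K$,
\begin{equation}\label{key}
\size(B)\le C\{m+\Delta(S,t)+\omega^S(B)\}.
\end{equation}
\end{theorem}

Suppose that $\Delta(S,t)=O(m)$, and let $B$ consist of the variables with $|\ell_j|\le1$. Then \eqref{key} gives $|B|=O(m)$ and $\lambda\delta_B=O(\sqrt\alpha)$. Thus few variables are undecided, and their interaction matrix has small norm.

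Call $S$ \emph{stable} at $t$ if no flip within $K$ increases $\varphi(\cdot,t)$ by more than $1$.

\begin{theorem}\label{gap}
Assume (A1)--(A3). The following holds with probability at least $1-2p^{-5}$. Let $t\in\mathcal I$ be a grid point, and let $S_0\subseteq K$ be stable at $t$ with $\Delta(S_0,t)\le2\bar m$. For $\kappa\in[0,\lambda]$, let
\[
\mu_\kappa(S)\propto\exp\{\varphi(S,t)-\kappa|S\sd S_0|\},\qquad S\subseteq K .
\]
Then the Gibbs dynamics for $\mu_\kappa$, in which each variable is updated at rate one, has spectral gap larger than $1/4$. Also $\mu_\lambda(S_0)\ge1-p^{-1}$.
\end{theorem}

\begin{remark}\label{heur}
Here is a heuristic account, which is not used in the proofs. Suppose that near zero there are $D$ variables per unit of log odds. Including one of them lowers the fitted variance and raises the log odds of the others by $2\lambda^2/N$. A mode of the posterior of $\sigma^2$ therefore requires $2D\lambda^2/(\alpha n)\le1$. At fixed variance these variables interact through couplings of variance $4\lambda^2/n$. The criterion of de Almeida and Thouless \cite{AT} then predicts a spin glass phase once $2D\lambda^2/(3n)>1$. With Gaussian errors of known variance, a signal at the threshold gives $D\asymp k/\sqrt{\log p}$, so a spin glass is predicted for $n\ll k\log^{3/2}p$. With unknown variance, the first inequality keeps the second ratio below $\alpha/3$ for every signal.
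\end{remark}

\section{Proofs}

We rescale the problem so that $b+\|e\|^2=n$. This shifts the grid for $\log t$ and adds a constant to $\varphi$, and it makes $\mathcal I=[\alpha/8,2\alpha]$. Statements about subsets of $K$ are trivial if $k=0$, so we take $k\ge1$. By (A2) and (A3),
\begin{equation}\label{scales}
\lambda\ge37\log p,\qquad\alpha n\le N\le2\alpha n,\qquad k\le\frac{\alpha n}{A\lambda}=\frac{n\delta^2}A=\frac{\lambda m}A,\qquad\frac m{\log p}\to\infty .
\end{equation}
In particular, $k\delta^2$, $k^2/n$ and $n\delta^4$ are all at most $m$.

Put $\theta=\sqrt n\beta^\star_K$, $g=X_K^Te/\sqrt n$ and $\tau=\sqrt{\lambda/\alpha}$. Let $\bar e$ be a vector of length $\sqrt n$ parallel to $e$. Let $I+\hat E$ be the Gram matrix of the columns of $(X_K,\bar e)/\sqrt n$, and define
\[
\G=\{\|\hat E\|\le\delta,\ \|g\|_\infty\le\tau\}.
\]
For $A$ large, Lemma \ref{sv} gives $\PP(\|\hat E\|>\delta)\le4e^{-cn\delta^2}$. The coordinates of $g$ are centered normal with variance at most $1$, so $\PP(\G^c)\le p^{-6}$.

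For $S\subseteq K$ and $T=K\setminus S$,
\begin{equation}\label{ls}
\rho(S)=n+\min\{v^TGv+2g^Tv:\ v_T=\theta_T\}.
\end{equation}
The minimizer $v=v(S)$ satisfies $(Gv+g)_S=0$. On $\G$ we have $(1-2\delta^2)n\le\rho(K)\le n$.

A \emph{ground state} at $t$ is a maximizer $S^\circ$ of $\varphi(\cdot,t)$ over the subsets of $K$, chosen by a fixed rule. Comparison with $K$ gives
\begin{equation}\label{crude}
t\rho(S^\circ)\le t\rho(K)+\lambda k .
\end{equation}
A joint maximizer $(S^*,t^*)$ has $t^*=N/(2\rho(S^*))$. So \eqref{crude} gives $\rho(S^*)\le1.1\rho(K)$, and $t^*\in\mathcal I$ on $\G$.

Define $h=h(S)$ by $h_S=(\theta-v)_S$ and $h_T=(Gv+g)_T$. Put $\varsigma_j=-1$ on $S$ and $\varsigma_j=1$ on $T$, and let
\[
M=M(S)=\begin{pmatrix}-G_{SS}^{-1}&G_{SS}^{-1}G_{ST}\\G_{TS}G_{SS}^{-1}&G_{TT}-G_{TS}G_{SS}^{-1}G_{ST}\end{pmatrix}.
\]
Solving the normal equations for the change in $v$ gives the usual updating formulas of stepwise regression. For $D\subseteq K$ and $\xi=-M_{DD}^{-1}h_D$,
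\begin{equation}\label{sweep}
\rho(S\sd D)-\rho(S)=h_D^T\xi,\qquad
|h_j(S\sd D)|=\begin{cases}|h_j+M_{jD}\xi|,&j\notin D,\\|\xi_j|,&j\in D.\end{cases}
\end{equation}
In particular $\ell_j=th_j^2/|M_{jj}|-\lambda$. On $\G$, expanding the inverse gives
\begin{equation}\label{neumann}
\|M-\operatorname{diag}(\varsigma)-E\|\le C\delta^2 .
\end{equation}

\begin{lemma}\label{lip}
Assume $\G$. Let $S\subseteq K$ and $D\subseteq F\subseteq K$. Then
\[
\Big|\varphi(S,t)-\varphi(S\sd D,t)+\sum_{j\in D}\varsigma_j\ell_j(S,t)\Big|+\sum_{j\in F}|\ell_j(S\sd D,t)-\ell_j(S,t)|\le\err(F),
\]
where
\[
\err(F):=C(\delta_F+\delta^2)\{\lambda|F|+\omega^S(F)\}\le C\sqrt\alpha\,\{\size(F)+\omega^S(F)\}.
\]
\end{lemma}

\begin{proof}
Put $\epsilon=\delta_F+\delta^2$. By \eqref{neumann}, $M_{FF}$ is within $C\epsilon$ of a diagonal sign matrix at every model. Hence $\ell_j=th_j^2-\lambda+O(\epsilon th_j^2)$ for $j\in F$, and $\xi=-\operatorname{diag}(\varsigma_D)h_D+O(\epsilon\|h_D\|)$. By \eqref{sweep}, the vectors of absolute values of $h_F(S)$ and $h_F(S\sd D)$ differ by at most $C\epsilon\|h_F\|$ in norm. Both terms on the left are therefore at most $C\epsilon t\|h_F\|^2$, and $th_j^2\le2(\lambda+\omega^S_j)$. The last inequality follows from $\lambda|F|\delta_F\le\sqrt\alpha\size(F)$, $\lambda\delta^2=\alpha$, $|F|\le\omega^S(F)$ and $\delta\le\sqrt\alpha$.
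\end{proof}

Now fix $t\in\mathcal I$ and its ground state $S^\circ$. Write $\omega=\omega^{S^\circ}$ and $\Delta=\Delta(S^\circ,t)$. For a constant $\Lambda\ge1$ to be chosen, define
\[
Y=\max_{B\subseteq K}\big\{n\delta_B^2-\Lambda(\omega(B)+\Delta)\big\}_+,\qquad\Xi=\sqrt\alpha\,Y .
\]
The first part of the next lemma is where the unknown variance is used.

\begin{lemma}\label{det}
There is a universal $c_1\in(0,1/4]$ such that the following hold on $\G$ whenever $\Lambda\sqrt\alpha\le c_1$, with constants that do not depend on $\Lambda$. For all $B,S\subseteq K$ and $D=S\sd S^\circ$:
\begin{itemize}
\item[(i)] $|B|^2/m\le C\{\omega(B)+\Delta+\Xi\}$;
\item[(ii)] $\sum_{j\in K}e^{-\omega_j/2}\le Cm+(\Delta+\Xi)/10$;
\item[(iii)] $\Delta(S,t)-\Delta\ge\omega(D)/2-\Delta/10-C(m+\Xi)$;
\item[(iv)] $\omega(B)\le C\{\omega^S(B)+\Delta(S,t)+m+\Xi\}$;
\item[(v)] if $S$ is stable at $t$, then $\Delta(S,t)\le C(\Delta+m+\Xi)$.
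\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose first that $B$ is contained in $S^\circ$ or disjoint from it. Put $S'=S^\circ\sd B$ and
\[
\varepsilon=\varphi(S^\circ,t)-\varphi(S',t)=t\{\rho(S')-\rho(S^\circ)\}\pm\lambda|B|\ge0 .
\]
If $\varepsilon\ge\lambda|B|/2$, then $|B|^2/m\le\lambda|B|\le2\varepsilon$ by \eqref{scales}. Otherwise let $x=2t\rho(S')/N$ and $x^\circ=2t\rho(S^\circ)/N$. Then $|x-x^\circ|$ lies between $\lambda|B|/N$ and $3\lambda|B|/N$, and \eqref{crude} gives $x,x^\circ\le7$. By \eqref{profile}, $\frac N2\psi(x^\circ)\le\Delta$ and $\frac N2\psi(x)\le\Delta+\varepsilon$. Since $\psi(x)\ge c(x-1)^2$ on $(0,7]$, we get $\lambda^2|B|^2/N\le C(\Delta+\varepsilon)$.

In both cases $|B|^2/m\le C(\Delta+\varepsilon)$, and Lemma \ref{lip} gives $\varepsilon\le\omega(B)+\err(B)$. For a general $B$, apply this to the larger of $B\cap S^\circ$ and $B\setminus S^\circ$. Thus
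\[
|B|^2/m\le C\{\omega(B)+\Delta\}+C\sqrt\alpha\,\size(B).
\]
Now use $n\delta_B^2\le Y+\Lambda(\omega(B)+\Delta)$ and absorb the term $C\sqrt\alpha|B|^2/m$. This proves (i).

For $c_1$ small, (i) and Lemma \ref{lip} give, for every $F\subseteq K$,
\begin{equation}\label{small}
\err(F)\le\frac{\omega(F)+\Delta}{100}+C\Xi,\qquad|F|\le Cm+\frac{\omega(F)+\Delta+\Xi}{100},
\end{equation}
where $\err$ refers to the model $S^\circ$.

(ii) By (i), the number of $j$ with $\omega_j\le H$ is at most $CmH+C\sqrt{m(\Delta+\Xi)}$. Sum over $H=1,2,\dots$ with the weights $e^{-(H-1)/2}$.

(iii) At the ground state, $-\varsigma_j\ell_j=\omega_j-1$. So Lemma \ref{lip} gives $\Delta(S,t)-\Delta\ge\omega(D)-|D|-\err(D)$. Apply \eqref{small}.

(iv) Lemma \ref{lip} gives $\omega(B)\le\omega^S(B)+\err(B\cup D)$. Apply \eqref{small}, and bound $\omega(D)$ by (iii).

(v) Stability of $S$ implies $|\ell_j(S,t)-\ell_j(S^\circ,t)|\ge\omega_j-2$ for $j\in D$. Hence $\omega(D)\le2|D|+\err(D)$, and \eqref{small} gives $\omega(D)\le C(\Delta+m+\Xi)$. Finally, $\Delta(S,t)\le\Delta+\omega(D)+\err(D)$.
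\end{proof}

\noindent\textbf{Proof of Theorem \ref{structure}:}\\
We shall show that $Y\le Cm$ with high probability. A plain union bound over $B$ would lose a logarithmic factor. To avoid this we resample the correlations within $B$.

Fix a nonempty $B\subseteq K$. Let $P$ be the projection onto the span of $X_{K\setminus B}$ and $\bar e$. Form $X'$ from $X$ by replacing $(I-P)X_B$ with a conditionally independent copy, and keep $\beta^\star$ and $e$ fixed. Primes denote quantities computed from $X'$. The matrices $X$ and $X'$ have the same law, $g'=g$, and $G'$ differs from $G$ only in the block $G_{BB}$.

\medskip\noindent\emph{Step 1: comparison of the two data sets.}
Assume $\G\cap\G'$. Put $\eta=\delta_B+\delta'_B$ and $\varepsilon_B=\lambda\eta(|B|+m)$. We first bound the effect of resampling on ground states.

Let $S$ be a ground state for $X$ at some point of $\mathcal I$. Its excluded variables have $\ell_j\le0$, so $|h_j|\le C\tau$ for them. The vector $Gv+g$ equals $h$ on $K\setminus S$ and vanishes on $S$. Hence $\|Gv\|_\infty\le C\tau$ and $\|v\|\le C\tau\sqrt k$. Writing $v=Gv-Ev$, we get
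\[
\|v_B\|^2\le C\tau^2(|B|+k\delta^2)\le C\tau^2(|B|+m).
\]
The difference $v'(S)-v(S)$ is supported on $S$ and solves $G'_{SS}(v'-v)_S=((G-G')v)_S$. So $\|v'-v\|$ and $\|h'-h\|$ are at most $C\eta\|v_B\|$. Using each minimizer in the other problem \eqref{ls}, we conclude that
\begin{equation}\label{pert}
\alpha|\rho'(S)-\rho(S)|\le C\varepsilon_B,\qquad\alpha\|h'(S)-h(S)\|^2\le C\eta\varepsilon_B .
\end{equation}
By symmetry, \eqref{pert} also holds for the ground states of $X'$.

The joint maximum for $X'$ is attained at a point of $\mathcal I$. Applying \eqref{pert} to that maximizer and to $S^\circ$ gives
\[
\Delta'(S^\circ,t)\le\Delta+C\varepsilon_B .
\]
For $j\in B$ we have $|M_{jj}-M'_{jj}|\le C(\eta+\delta^2)$. At the model $S^\circ$, therefore,
\[
\sum_{j\in B}|\ell_j'-\ell_j|\le C(\eta+\delta^2)\,t\|h_B\|^2+Ct\|h'-h\|\big(\|h_B\|+\|h'-h\|\big)\le C\{\omega(B)+\varepsilon_B\}.
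\]
The last step uses \eqref{pert} and $t\|h_B\|^2\le2\lambda|B|+2\omega(B)$. Now apply Lemma \ref{det}(iv) to $X'$ with $S=S^\circ$, and note that $\Delta'\le\Delta'(S^\circ,t)$. This gives
\[
\omega'(B)+\Delta'\le C\{\omega(B)+\Delta+m+\varepsilon_B+\sqrt\alpha\,Y'\}.
\]
By the definition of $Y'$ and Lemma \ref{det}(i) for $X'$,
\begin{align*}
\varepsilon_B&\le\sqrt\alpha\,\{n\delta_B^2+n\delta_B'^2+2|B|^2/m+2m\}\\
&\le\sqrt\alpha\,n\delta_B^2+C\Lambda\sqrt\alpha\,\{\omega'(B)+\Delta'\}+C\sqrt\alpha\,Y'+Cm .
\end{align*}
After decreasing $c_1$ we can absorb the second term. Thus, with $C_1$ independent of $\Lambda$,
\[
\omega'(B)+\Delta'\le C_1\{\omega(B)+\Delta+m+\sqrt\alpha\,(n\delta_B^2+Y')\}.
\]
Since $\Lambda\sqrt\alpha\le1/4$, it follows that
\begin{equation}\label{compare}
n\delta_B^2-\Lambda\{\omega(B)+\Delta\}\le2n\delta_B^2-\frac\Lambda{C_1}\{\omega'(B)+\Delta'\}+\Lambda m+\frac{Y'}4 .
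\end{equation}

\noindent\emph{Step 2: a self-bounding moment inequality.}
The matrix $W=X_B^T(I-P)X_B$ is standard Wishart with $n-k+|B|-1$ degrees of freedom, and it is independent of $X'$. On $\G$ we have $\|PX_B\|^2\le2n\delta^2$. Hence $\delta_B\le\|W/n-I\|+2\delta^2$ and $\|W/n-I\|\le1$ there. Recall that $k^2/n$ and $n\delta^4$ are at most $m$. Lemma \ref{sv} then gives universal constants $c_2,C_2$ such that
\begin{equation}\label{wishart}
\EE\big[e^{2c_2n\delta_B^2}\one_\G\mid X'\big]\le e^{C_2(|B|+m)} .
\end{equation}
We take $c_2$ so small, and $A$ so large, that also
\[
2^ke^{c_2n\delta^2}\,\PP(\|\hat E\|>\delta)\le1 .
\]
Choose $\Lambda=\max\{1,C_1(C_2+1)/c_2\}$. Then require $\alpha_0$ to satisfy $\Lambda\sqrt{\alpha_0}\le c_1$ and $\sqrt{\alpha_0}\le c_2$.

Bound $e^{c_2Y}$ by one plus the sum over nonempty $B$ of the exponentials of $c_2$ times the left side of \eqref{compare}. On $\G\setminus\G'$ we have $\|\hat E'\|>\delta$, so these events contribute at most $1$ in total. On $\G\cap\G'$, use \eqref{compare} and \eqref{wishart}. The resulting bound depends only on $X'$, which for each $B$ has the law of $X$. Since $|B|\le\omega(B)$, we obtain
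\[
\EE[e^{c_2Y}\one_\G]\le2+e^{Cm}\,\EE\Big[\one_\G\,e^{c_2Y/4-\Delta}\sum_Be^{-\omega(B)}\Big].
\]
The inner sum is at most $\exp(\sum_je^{-\omega_j})$. Lemma \ref{det}(ii) and the Cauchy--Schwarz inequality now give
\[
\EE[e^{c_2Y}\one_\G]\le2+e^{Cm}\,\EE[e^{c_2Y/2}\one_\G]\le2+e^{Cm}\big(\EE[e^{c_2Y}\one_\G]\big)^{1/2}.
\]
The left side is finite, because $Y\le n\delta^2$ on $\G$. So it is at most $e^{Cm}$, and $\PP(\G\cap\{Y>Cm\})\le e^{-m}$ for a suitable $C$.

There are $O(p)$ grid points in $\mathcal I$. With probability at least $1-p^{-5}$, therefore,
\begin{equation}\label{event}
\G\text{ holds, and }Y\le Cm\text{ at every grid point }t\in\mathcal I .
\end{equation}
On this event, \eqref{key} follows from the definition of $Y$ and Lemma \ref{det}(i) and (iv). \qed

\bigskip\noindent\textbf{Proof of Theorem \ref{gap}:}\\
We work on \eqref{event} together with $\max_{i,j}|E_{ij}|\le\delta^2$. The latter fails with probability at most $2k^2e^{-cn\delta^4}\le p^{-5}$. By \eqref{neumann}, $|M_{ij}|\le C\delta^2$ for $i\ne j$ at every model.

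In this proof $\omega=\omega^{S_0}$ and $\mu=\mu_\kappa$. Theorem \ref{structure} gives
\begin{equation}\label{key2}
\size(B)\le C\{\bar m+\omega(B)\}\qquad(B\subseteq K).
\end{equation}
In particular, $A_H=\{j:\omega_j\le H\}$ has at most $CH\bar m$ elements for $H\ge1$.

Let $x_j$ be the indicator of $j\in S$, and let $q_j=\mu(x_j=1\mid x_{-j})$ and $V_j=q_j(1-q_j)$. Let $\partial_jf=f|_{x_j=1}-f|_{x_j=0}$. The operators $Q_jf=(x_j-q_j)\partial_jf$ are orthogonal projections in $L^2(\mu)$, and the generator is $\cL=-\sum_jQ_j$. With $\Gamma_f=\sum_jV_j(\partial_jf)^2$, we have $\mu(\Gamma_f)=-\mu(f\cL f)$.

\medskip\noindent\emph{Step 1: drift.}
Put $\tilde\omega_j=\omega_j+\kappa$. For a model $S$, let $D=S\sd S_0$ and $\Psi(S)=\tilde\omega(D)$. Let $r_j$ be the probability that an update of $j$ makes it disagree with $S_0$. Then $\cL\Psi=-\Psi+\sum_j\tilde\omega_jr_j$.

Let $d_j=|\ell_j(S,t)-\ell_j(S_0,t)|$. Since $S_0$ is stable, $r_j\le\exp(3-\tilde\omega_j+d_j)$. Put $B=\{j:d_j>\tilde\omega_j/2\}$. Then
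\begin{equation}\label{off}
V_j\le r_j\le Ce^{-\tilde\omega_j/2}\qquad(j\notin B).
\end{equation}
Lemma \ref{lip} at $S_0$ gives $\tilde\omega(B)\le2\err(B\cup D)$. By \eqref{key2} this is at most $C\sqrt\alpha\{\bar m+\tilde\omega(B)+\Psi\}$, so
\begin{equation}\label{bad}
\tilde\omega(B)\le(\bar m+\Psi)/4 .
\end{equation}
When $\kappa=\lambda$, the definition of $\err$ gives instead $\tilde\omega(B)\le C\delta\{\tilde\omega(B)+\Psi\}$, so $\tilde\omega(B)\le\Psi/4$. By \eqref{off} and the bound on $|A_H|$, the variables outside $B$ contribute at most $Ce^{-\kappa/4}\bar m$ to $\sum_j\tilde\omega_jr_j$. Hence
\begin{equation}\label{drift}
\cL\Psi\le-\tfrac34\Psi+b_\kappa,\qquad b_\kappa\le C\bar m,\qquad b_\lambda\le p^{-2}.
\end{equation}
Integrating at $\kappa=\lambda$ gives $\mu_\lambda(S\ne S_0)\le\mu_\lambda(\Psi)\le2p^{-2}$. This proves the last assertion of the theorem.

We also need a bound on the interactions. Let $V=\operatorname{diag}(V_j)$. By \eqref{off}, $V^{1/4}$ is a sum of diagonal matrices indexed by $H\ge0$, where the $H$th has norm at most $Ce^{-H/8}$ and is supported on $B\cup A_{H+1}$. By \eqref{key2} and \eqref{bad}, $n\delta_{B\cup A_H}^2\le C(H^2\bar m+\Psi)$ for $H\ge1$. Summing over pairs of indices gives $n\|V^{1/4}EV^{1/4}\|^2\le C(\bar m+\Psi)$. Let $M^\circ$ be $M$ with its diagonal set to zero. Since $\lambda^2\bar m/n=\sqrt\alpha$, we get from \eqref{neumann}
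\begin{equation}\label{inter}
\lambda^2\|V^{1/4}M^\circ V^{1/4}\|^2\le C\sqrt\alpha\,(1+\Psi/\bar m).
\end{equation}

\noindent\emph{Step 2: two variables.}
Fix $i\ne j$ and all the other coordinates. This leaves a square of four models. Let $\nu$ be the conditional law on it, and $J=\log\{\nu_{00}\nu_{11}/(\nu_{01}\nu_{10})\}$. Let $\Omega$ be the product of the four probabilities $\nu_x$ divided by the product of the four marginal probabilities. Writing $\bar x$ for the corner opposite to $x$, direct calculation gives
\[
\nu_x(x_i-q_i)(x_j-q_j)=(-1)^{x_i+x_j}\Omega-\Omega\,\frac{\nu_{00}\nu_{11}-\nu_{01}\nu_{10}}{\nu_{\bar x}} .
\]
Multiply by $\partial_if\,\partial_jf$ and sum over $x$. The first terms add up to $\Omega(\partial_i\partial_jf)^2\ge0$. Thus
\begin{equation}\label{two}
\nu(Q_if\,Q_jf)\ge-\nu(\Theta_{ij}\,\partial_if\,\partial_jf),\qquad
\Theta_{ij}=\begin{cases}\Omega(1-e^{-J}),&x_i=x_j,\\\Omega(e^J-1),&x_i\ne x_j.\end{cases}
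\end{equation}
The number $\Omega^2$ is the product of the conditional variances on the four edges. So $\Theta_{ij}=V_iV_jJ\{1+O(|J|)\}$ at every corner when $|J|\le1$.

At a corner where $\ell_i,\ell_j\le4\lambda$, formula \eqref{sweep} with $D=\{i,j\}$ gives
\begin{equation}\label{coupling}
J=-2z_iz_jM_{ij}+O(\lambda M_{ij}^2),\qquad z_j=\sqrt t\,h_j/|M_{jj}|=O(\sqrt\lambda).
\end{equation}
In particular $|J|\le C\alpha\le1$ in that case.

Call the square \emph{hard} if $\ell_i\ge3\lambda$ at all its corners, or $\ell_j\ge3\lambda$ at all its corners. Otherwise call it \emph{soft}. Including $j$ changes $\ell_i$ by $J$, and including $i$ changes $\ell_j$ by $J$. So $\ell_i$ and $\ell_j$ attain their minima at a common corner. On a soft square both minima are below $3\lambda$. Hence $|J|\le1$, and \eqref{coupling} holds at every corner.

On a hard square, one of the two variables has log odds at least $2\lambda$ under $\mu$ on both of its edges. The squared correlation $\varrho^2$ of $x_i$ and $x_j$ under $\nu$ is the product of the two regression slopes, so $|\varrho|\le e^{-\lambda}$. The eigenvalues of $Q_i+Q_j$ on $L^2(\nu)$ are $0$, $1\pm\varrho$ and $2$. Therefore
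\begin{equation}\label{hard}
2\nu(Q_if\,Q_jf)\ge-e^{-\lambda}\,\nu\big((Q_if)^2+(Q_jf)^2\big).
\end{equation}

\noindent\emph{Step 3: summing over pairs.}
Expand $\mu((\cL f)^2)=\mu(\Gamma_f)+\sum_{i\ne j}\mu(Q_if\,Q_jf)$. By \eqref{hard}, the hard squares contribute at least $-ke^{-\lambda}\mu(\Gamma_f)$. For the soft squares use \eqref{two}. At a given model, all soft pairs lie in $F=\{j:\ell_j\le4\lambda\}$, and for them
\[
\Theta_{ij}=-2V_iV_jz_iz_jM_{ij}+O(\lambda^2V_iV_jM_{ij}^2).
\]
A hard pair in $F$ has $V_iV_j\le e^{-2\lambda}$. So we may extend the main term to all distinct pairs in $F$, at a cost of $Cke^{-\lambda}\Gamma_f$.

The main term then contributes at most $C\lambda\|V^{1/4}M^\circ V^{1/4}\|\,\Gamma_f$ in absolute value. The row sums of the matrix $(\sqrt{V_iV_j}\,M_{ij}^{\circ2})$ are at most $\|V^{1/4}M^\circ V^{1/4}\|^2$. So the remainder contributes at most $C\lambda^2\|V^{1/4}M^\circ V^{1/4}\|^2\,\Gamma_f$. With \eqref{inter} we obtain
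\begin{equation}\label{bochner}
\mu((\cL f)^2)\ge\mu(\Gamma_f)-C\alpha^{1/4}\mu\big((1+\Psi/\bar m)\Gamma_f\big).
\end{equation}

\noindent\emph{Step 4: continuity in $\kappa$.}
Suppose that $\cL f=-\vartheta f$, with $0<\vartheta\le1/4$ and $\mu(f^2)=1$. Put $\Gamma^0_f=\frac12\cL(f^2)-f\cL f$. An edge $\{S,S'\}$ with conductance $\mu(S)\mu(S')/(\mu(S)+\mu(S'))$ enters $2\mu(\Psi\Gamma_f^0)$ with the factor $\Psi(S)+\Psi(S')$. It enters $\mu(\Psi\Gamma_f)$ with a convex combination of $\Psi(S)$ and $\Psi(S')$. Hence
\[
\mu(\Psi\Gamma_f)\le2\mu(\Psi\Gamma_f^0)=\mu\big(f^2(\cL\Psi+2\vartheta\Psi)\big),
\]
and \eqref{drift} gives
\begin{equation}\label{eig}
\mu(\Psi\Gamma_f)+\tfrac14\mu(\Psi f^2)\le b_\kappa .
\end{equation}
Substituting in \eqref{bochner} gives $\vartheta^2\ge\vartheta-C\alpha^{1/4}$. For $\alpha_0$ small, $-\cL$ therefore has no eigenvalue in $[1/8,1/4]$, for any $\kappa\in[0,\lambda]$.

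At $\kappa=\lambda$, \eqref{eig} gives $\mu(f^2\one_{S\ne S_0})\le4p^{-2}$. Since $\mu(f)=0$, we also get $|f(S_0)|\mu(S_0)\le2/p$. As $\mu(S_0)\ge1/2$, this contradicts $\mu(f^2)=1$. So the gap exceeds $1/4$ at $\kappa=\lambda$. The gap is continuous in $\kappa$ and cannot enter $[1/8,1/4]$. Hence it exceeds $1/4$ for all $\kappa\in[0,\lambda]$. \qed

\bigskip\noindent\textbf{Proof of Theorem \ref{main}:}\\
It is enough to consider the law of $S$, since the remaining draws are exact.

\medskip\noindent\emph{Step 1: discretization.}
Fix $S$. The first integrand in \eqref{mix}, once normalized, is the density of $\log\{(1-U)/U\}$ with $U\sim\mathrm{Beta}(|S|+1,p-|S|+1)$. The density of $U$ is at most $p+1$, so the range $|u|>2\log p$ has mass $O(1/p)$. The logarithmic derivative of the integrand is $O(p)$. Thus the sum over the grid for $u$ has relative error $O(1/p)$.

The second integrand is unimodal in $\log t$, and its integral is at least $c/\sqrt N$ times its maximum. The sum over all grid points $t$ therefore has relative error $O(\sqrt N/p)$. So it suffices to sample from the discrete weights $\chi(u)e^{\varphi(S,t)}$, and to sum them, with error $O(p^{-1/2})$.

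\medskip\noindent\emph{Step 2: the posterior ignores the variables outside $K$.}
Let $|S|<R$ and $j\notin S\cup K$. The column $X_j$ is independent of $(X_S,y)$. Given these,
\begin{equation}\label{null}
\rho(S)-\rho(S\cup\{j\})\le\rho(S)\,U,\qquad U\sim\mathrm{Beta}\big(\tfrac12,\tfrac{n-|S|-1}2\big).
\end{equation}
For $\alpha_0$ small we have $N\le n/8$. Lemma \ref{beta} then shows that adding $j$ multiplies the conditional expectation of $w_\lambda$ by at most $2e^{-\lambda}$. Adding such variables one at a time gives
\[
\EE\Big[\sum_{S\not\subseteq K}w_\lambda(S)\Bigm/\sum_{S\subseteq K}w_\lambda(S)\Big]\le(1+2e^{-\lambda})^p-1\le p^{-30}.
\]
By Markov's inequality we may restrict the weights to $S\subseteq K$, for all $\lambda$ at once.

\medskip\noindent\emph{Step 3: the restricted algorithm.}
Consider the version of the algorithm that never adds a variable outside $K$. There are fewer than $p^3$ values of $\lambda$. With probability $1-O(p^{-2})$, both \eqref{event} and the conclusion of Theorem \ref{gap} hold for all of them. Fix one $\lambda$, and put $\Phi=\varphi(S^*,t^*)$ and $Z_t=\sum_{S\subseteq K}e^{\varphi(S,t)}$.

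When forward selection stops, every $j\in K\setminus\hat S$ has $h_j^2\le4\lambda\rho(\hat S)/N$. By \eqref{sweep}, $\rho(\hat S)-\rho(K)\le8k\lambda\rho(\hat S)/N$. So $\rho(\hat S)\le1.1\rho(K)$. It follows that $\mathcal T\subseteq\mathcal I$ and that $\mathcal T$ contains the grid point nearest to $t^*$. At that point $\Delta\le1$ by \eqref{profile}, so $\sum_tZ_t\ge e^{\Phi-1}$. Each local search can raise $\varphi$ by at most $N$ in total, so it makes at most $N$ flips.

We next show that the values of $t$ that are not kept are negligible. For a grid point $t\notin\mathcal T$, the number $x=2t\rho(K)/N$ is outside $[0.5,1.8]$, and so $\psi(x)\ge(1+|\log x|)/10$. Comparison with the model $K$ gives $Z_t\le2^k\exp\{\Phi+\lambda k-N\psi(x)/2\}$. By \eqref{scales}, these terms sum to at most $Cpe^{\Phi-N/50}$.

For $t\in\mathcal T$, Lemma \ref{det}(ii) and (iii), with $\Xi\le Cm$, give
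\[
Z_t\le e^{\Phi-\Delta+\Delta/10+Cm}\sum_{D\subseteq K}e^{-\omega(D)/2}\le e^{\Phi-\Delta/2+Cm}.
\]
A discarded $t$ has $\Delta(S_t,t)>\bar m$. By Lemma \ref{det}(v), it has $\Delta\ge c\bar m-Cm$. Since $\bar m=m/\sqrt\alpha$, this gives $Z_t\le e^{\Phi-m}$ for $\alpha_0$ small. So the values that are not kept carry a fraction $O(1/p)$ of the total weight.

Now consider a kept $t$. Lemma \ref{det}(v), at the grid point nearest to $t^*$, shows that the maximum in Step 2 of the algorithm is at least $\Phi-Cm$. Hence $\Delta(S_t,t)\le Cm+\bar m\le2\bar m$, and Theorem \ref{gap} applies with $S_0=S_t$. One step of the restricted sampler has transition operator $I+\cL/p$. Its spectrum on functions of mean zero lies in $[0,1-1/(4p)]$. Also $\mu_\kappa(S_t)\ge2^{-k}e^{-2\bar m}\ge e^{-2p}$. So the endpoint of a run is within $e^{p-p^2/4}$ of $\mu_\kappa$ in total variation.

The exact expectations estimated by the $\hat r_i$ are the ratios of the normalizing constants at consecutive levels. Their product is $e^{\varphi(S_t,t)}/\{\mu_\lambda(S_t)Z_t\}$, and $\mu_\lambda(S_t)\ge1-1/p$. The averaged variables lie in $[1-\lambda/p,1]$. By Hoeffding's inequality, with probability $1-O(p^{-2})$ every $\hat r_i$, for every $\lambda$ and $t$, has error $O(\lambda p^{-3}\log p)$. Then $\hat Z_{\lambda,t}=Z_t\{1+O(p^{-1/2})\}$ for all kept pairs.

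Thus the restricted algorithm has both properties claimed in the theorem, with errors $O(p^{-1/2})$. It needs $O(p^{12}\log p)$ least squares fits, even if the variables outside $K$ are examined before being refused.

\medskip\noindent\emph{Step 4: the two algorithms agree.}
The restricted algorithm depends only on $X_K$, $y$ and its own random numbers. So the models that it visits are independent of the columns outside $K$. There are at most $p^{13}$ pairs $(S,j)$, with $j\notin K$, that the actual algorithm would examine along this path. For each of them, Lemma \ref{beta} shows that the variable $U$ in \eqref{null} exceeds $\lambda/(8N)$ with probability at most $2e^{-\lambda}$, provided that $\alpha_0$ is small.

We claim that, with probability $1-O(p^{-2})$, every model visited at a value $t$ has $t\rho(S)\le4N$. We have $t\rho(\hat S)\le N$, and the local search increases $\varphi$. So its models satisfy $t\rho(S)\le N+\lambda k\le2N$. By invariance, a run is at $S$ at a given time with probability at most $\mu_\kappa(S)/\mu_\kappa(S_t)$. If $t\rho(S)>4N$, this ratio is at most $e^{\lambda k-2N}\le e^{-N}$. A union bound over the $2^k$ models and all steps proves the claim.

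On these events, no variable outside $K$ increases $w_\lambda$ during forward selection. At every later stage, such a variable has log odds at most $-\lambda/2$. It is therefore never added by the local search, and a Gibbs step adds it with probability at most $e^{-\lambda/2}$. Since $p^{13}e^{-\lambda/2}\le p^{-5}$, the two algorithms can be coupled to agree with probability $1-O(p^{-2})$. This completes the proof. \qed

\section{Final Remarks}

For a Gaussian design and the hyperparameters in (A3), the posterior of \cite{FG} can be computed at sample sizes of order $k\log p$, whatever the fixed signal. The exponent in the running time is large, and we have not tried to reduce it. We do not claim that the plain Gibbs sampler for \eqref{post} mixes rapidly, since the posterior of the variance may have several modes.

The main restriction is that $\alpha$ must be below a small universal constant, whereas \cite{FG} suggest values close to one. The calculation in Remark \ref{heur} indicates that there is no spin glass phase for any $\alpha\le1$, but our constants do not reach that range. It also indicates that the known-variance posterior does have such a phase when $k\log p\ll n\ll k\log^{3/2}p$. We have not proved this. A proof would suggest that estimating the variance makes the posterior easier to compute than being told its true value.

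\begin{thebibliography}{99}
\small
\bibitem{ABXY} Adhikari, A., Brennecke, C., Xu, C., Yau, H.-T.: Spectral gap estimates for mixed $p$-spin models at high temperature. Probab. Theory Related Fields 189 (2024).
\bibitem{AT} de Almeida, J.R.L., Thouless, D.J.: Stability of the Sherrington--Kirkpatrick solution of a spin glass model. J. Phys. A 11, 983--990 (1978).
\bibitem{AJKPV} Anari, N., Jain, V., Koehler, F., Pham, H.T., Vuong, T.-D.: Universality of spectral independence with applications to fast mixing in spin glasses. arXiv:2307.10466 (2023).
\bibitem{BER} Bandeira, A.S., El Alaoui, A., R\"odder, A.: Mixing of Glauber dynamics on high overlap Gibbs measures. arXiv:2607.06813 (2026).
\bibitem{BCDP} Boudou, A.-S., Caputo, P., Dai Pra, P., Posta, G.: Spectral gap estimates for interacting particle systems via a Bochner-type identity. J. Funct. Anal. 232, 222--258 (2006).
\bibitem{DS} Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I, 317--366 (2001).
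\bibitem{ES} Efros, A.L., Shklovskii, B.I.: Coulomb gap and low temperature conductivity of disordered systems. J. Phys. C 8, L49--L51 (1975).
\bibitem{FG} Fang, X., Ghosh, M.: High-dimensional properties for empirical priors in linear regression with unknown error variance. arXiv preprint (2022).
\bibitem{KLR} Koehler, F., Lee, H., Risteski, A.: Sampling approximately low-rank Ising models: MCMC meets variational methods. Conference on Learning Theory (2022).
\bibitem{KSTZ1} Kumar, S., Sarkar, P., Tian, K., Zhu, Y.: Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798 (2025).
\bibitem{KSTZ2} Kumar, S., Sarkar, P., Tian, K., Zhu, Y.: High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873 (2026).
\bibitem{LXC} Lee, I., Xu, X., Chi, Y.: Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602 (2026).
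\bibitem{MMW} Martin, R., Mess, R., Walker, S.G.: Empirical Bayes posterior concentration in sparse high-dimensional linear models. Bernoulli 23, 1822--1847 (2017).
\bibitem{PS} Paliy, V., Sohn, Y.: Rapid mixing within a phase for Ising models. arXiv:2610.23777 (2026).
\bibitem{PP} Palmer, R.G., Pond, C.M.: Internal field distributions in model spin glasses. J. Phys. F 9, 1451--1459 (1979).
\bibitem{Ver} Verzelen, N.: Minimax risks for sparse regressions: ultra-high dimensional phenomenons. Electron. J. Stat. 6, 38--90 (2012).
\bibitem{Wang} Wang, S.: Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159 (2026).
\bibitem{YWJ} Yang, Y., Wainwright, M.J., Jordan, M.I.: On the computational complexity of high-dimensional Bayesian variable selection. Ann. Statist. 44, 2497--2532 (2016).
\end{thebibliography}

\end{document}
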